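\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Err}{\operatorname{Err}_\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf A Half-Precision Law for Kansa-Type PDE Solvers\\ with One Lengthscale and Centers in the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kansa-type solvers expand the solution of a partial differential equation (PDE) in translates of a radial kernel. We determine how much accuracy the selection of their design parameters can deliver at working precision $\eps$. Accuracy is measured by the $L^2$ error plus $\eps$ times the coefficient norm, which models rounding in the kernel basis. The centers lie in the closure of a bounded Lipschitz domain. The kernel belongs to an analytic class containing the Gaussian, the multiquadric and the inverse multiquadrics. The number of centers and the inverse lengthscales are at most $\eps^{-o(1)}$.

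With one shared lengthscale, accuracy $\eps^{1/2+o(1)}$ is attainable for every analytic solution. No choice of lengthscale, centers or coefficients improves this exponent if the solution is not affine and is annihilated by a nonzero constant-coefficient operator. The same holds almost surely after an arbitrarily small random perturbation of any analytic solution. For these solutions, optimal tuning recovers asymptotically half of the working digits. With $J$ lengthscales it recovers at least a fraction $1-2^{-J}$. For Gaussians and analytic solutions that are not entire, we identify the critical lengthscale $(\log(1/\eps))^{-1/2}$. For monotone semilinear elliptic problems with analytic solutions, an idealized validation-driven bilevel problem attains half precision with polylogarithmically many points. For Laplace's equation, we also give an explicit square-root lower bound on the perturbed residual, with no analyticity or size restriction.
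\end{abstract}

\section{Introduction}

Kernel collocation solves partial differential equations (PDEs) on scattered points \cite{kansa}. With an analytic kernel it can converge exponentially in exact arithmetic. In floating-point arithmetic, the error usually stops decreasing far above the unit roundoff, at a level that depends strongly on the kernel lengthscale. This has motivated many rules for selecting the lengthscale. Recently, Song, Zeng, Zhang and Zhang \cite{song} formulated the selection of lengthscales, residual weights and regularization as a validation-driven bilevel problem. They bound the resulting error in terms of the best residual attainable within the design family. We ask how accurate the best design can be.

\subsection{Problem Setting}

Let $\Omega\subset\R^d$ be a bounded, connected Lipschitz domain, and let $u$ be a real solution of
\[
\mathcal L[u]=f\quad\text{in }\Omega,\qquad \mathcal B[u]=g\quad\text{on }\partial\Omega,
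\]
where $\mathcal L$ may be nonlinear. We call $u$ \emph{analytic} if it has a bounded holomorphic extension to
$\Omega_\rho:=\{z\in\mathbb C^d:\dist(z,\Omega)<\rho\}$ for some $0<\rho\le1$. A Kansa-type solver returns an \emph{expansion}
\begin{equation}\label{eq:expansion}
v(x)=\beta_0+\sum_{j=1}^M\beta_jK\Bigl(\frac{x-c_j}{\ell_j}\Bigr),\qquad c_j\in\Ob,\quad \ell_j>0,\quad \beta\in\R^{M+1}.
\end{equation}
The expansion has \emph{size at most $S$} if $M\le S$ and all $\ell_j\ge1/S$. The centers need not be separated, and the lengthscales have no upper bound. Except in Section~\ref{sec:universal}, we impose the following condition.

\begin{assumption}[Analytic radial kernel]\label{ass:kernel}
There are $a\in(0,1]$ and a nonincreasing function $k:(0,\infty)\to(0,\infty)$ such that
\[
K(x)=K(0)+\int_{\R^d}(\cos(\xi\cdot x)-1)\,k(|\xi|)\,d\xi,\qquad
\int_{\R^d}|\xi|^2e^{a|\xi|}k(|\xi|)\,d\xi<\infty .
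\]
\end{assumption}

The Gaussian $e^{-|x|^2}$ satisfies this condition. So do $(1+|x|^2)^{-\gamma}$ for $\gamma>0$ and $-(1+|x|^2)^{-\gamma}$ for $-1<\gamma<0$, because in both cases $K(x)-K(0)$ is a positive multiple of
$\int_0^\infty(e^{-t|x|^2}-1)e^{-t}t^{\gamma-1}dt$. The constant $\beta_0$ is included for the multiquadric. When $K(0)=\int k(|\xi|)d\xi$, as for Gaussians and inverse multiquadrics, our upper bounds also hold with $\beta_0=0$.

For a working precision $\eps$, define the \emph{total error} of an expansion by
\begin{equation}\label{eq:total}
\Err(v;u):=\|v-u\|_{L^2(\Omega)}+\eps\|\beta\|_2 .
\end{equation}
Suppose each computed basis value carries an independent centered error of variance $\eps^2$. The expected squared $L^2$ error is then $\|v-u\|_{L^2}^2+|\Omega|\eps^2\|\beta\|_2^2$, which is comparable to the square of \eqref{eq:total}. The same functional governs regularized least squares in ill-conditioned systems \cite{frames,ahp}. All statements about precision below refer to this model, unless another is specified.

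The best total error with $J$ lengthscales is
\[
E_J(u;\eps,S):=\inf\bigl\{\Err(v;u):\ v\text{ has size at most }S,\ \#\{\ell_1,\dots,\ell_M\}\le J\bigr\},
\]
where $J=\infty$ is allowed. A lower bound on $E_1$ applies to every solver that outputs \eqref{eq:expansion} with a shared lengthscale, whatever its collocation points, weights, regularization or optimizer.

Throughout, $0<\eps\le e^{-2}$, $S\ge2$, and
\[
L:=\log(1/\eps).
\]
Asymptotic statements refer to $\eps\to0$ and to a size budget $S(\eps)$. This is any nonincreasing function of $\eps$ with
\begin{equation}\label{eq:budget}
\log S(\eps)/\log L\to\infty,\qquad \log S(\eps)/L\to0,
\end{equation}
for example $e^{\sqrt L}$. It accommodates every exponentially convergent scheme. We abbreviate $E_J(u;\eps,S(\eps))$ to $E_J(u;\eps)$. The relation $E_J(u;\eps)=\eps^{\theta+o(1)}$ says that a fraction $\theta$ of the working digits is recovered.

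\subsection{Related Work and Motivations}

Schaback's uncertainty relation \cite{schaback95} bounds the smallest eigenvalue of a kernel matrix by a squared power function; see also \cite{schaback23}. It already suggests a square root. However, it links a worst-case error over a function class to a stability constant. It does not prevent a given solution from having an accurate expansion with small coefficients.

Adcock and Huybrechs \cite{frames} showed that ill-conditioning is harmless when such an expansion exists. The closest work to ours is that of Adcock, Huybrechs and Piret \cite{ahp}. They bound \eqref{eq:total}, up to normalization, from above for univariate Gaussians with equispaced centers extending \emph{outside} the domain, and they reach errors of order $\eps$. They observe stagnation numerically when the centers stay inside. Stable algorithms such as RBF-QR \cite{flf} take another route and leave the basis in \eqref{eq:expansion}. Benefits of spatially varying lengthscales have been reported in \cite{fz,song}.

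For a fixed kernel, the trade-off between error and coefficient size is a question about interpolation spaces \cite{smale}. Related questions are superconvergence, inverse theorems and boundary saturation \cite{johnson,ksw,wenzel}; see also \cite{ws} on the shape parameter. These works concern rates in exact arithmetic. We use one standard fact from this literature: the squared native-space norm of an expansion equals the pairing of its coefficients with its values at the centers.

To our knowledge, three questions have remained open. The first is whether the stagnation with centers in the domain survives optimal selection of all design parameters. The second is the level at which it occurs for a fixed solution. The third is whether varying the lengthscale removes it.

\subsection{Our Approach and Contributions}

We apply the pairing identity to derivatives of $v$. Since the centers lie where $v$ approximates $u$, a differential equation for $u$ on $\Omega$ becomes an approximate equation for $v$ on all of $\R^d$. Its defect is the geometric mean of the error and the coefficient norm. A division estimate shows that this defect cannot be small. The same identity, applied to a dual measure, yields the matching upper bound. The results are as follows.
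\begin{enumerate}
\item For every analytic $u$, we have $E_J(u;\eps,S)\le L^C\eps^{1-2^{-J}}$ once $S\ge L^C$ (Theorem~\ref{thm:upper}).
\item If $u$ is analytic, not affine, and annihilated by a nonzero constant-coefficient operator, then $E_1(u;\eps,S)\ge(SL)^{-C}\sqrt\eps$ (Theorem~\ref{thm:lower}). This operator need not be related to $\mathcal L$.
\item After an arbitrarily small random perturbation of any analytic solution, $E_1(u;\eps)=\eps^{1/2+o(1)}$ almost surely (Theorem~\ref{thm:generic}). Some solutions must be excluded (Remark~\ref{rem:exceptions}).
\item For Laplace's equation, an explicit square-root bound holds for every even $C^2$ translation-invariant kernel that is conditionally positive definite of order at most one (Theorem~\ref{thm:universal}).
\item For Gaussians with $\beta_0=0$ and $L^{-O(1)}\le\ell\ll L^{-1/2}$, the exponent is $1/2$ for \emph{every} nonzero analytic $u$. For $\ell\gg L^{-1/2}$, no positive exponent is attained unless $u$ is entire (Theorem~\ref{thm:gauss}).
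\item For monotone semilinear elliptic problems with analytic solutions, bilevel selection attains total error $L^C\sqrt\eps$. This uses global lower-level minimizers, a penalized validation objective and sufficiently dense sets of $L^{O(1)}$ points (Theorem~\ref{thm:bilevel}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:selection} treats lengthscale selection. Section~\ref{sec:applications} applies the results to the two Kansa examples of \cite{song}, and Section~\ref{sec:conclusions} lists the remaining questions.

\section{Attainable Accuracy}\label{sec:upper}

In this section, we construct accurate expansions with controlled coefficients. We write $\|\cdot\|_\infty$ for the maximum norm on $\Ob$, and set
\[
K_\ell(x):=K(x/\ell),\qquad k_\ell(\xi):=\ell^dk(\ell|\xi|),\qquad \widehat\nu(\xi):=\int e^{-i\xi\cdot x}d\nu(x).
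\]
Constants $c,C>0$ may change between occurrences. They never depend on $\eps$, $S$ or the expansion. Since $L,S\ge2$, constant factors can be absorbed into powers of $L$ or $S$.

The inequality $|\cos w-1|\le|w|^2e^{|\operatorname{Im}w|}$ shows that $K$ is holomorphic for $|\operatorname{Im}z|<a$, and that
\begin{equation}\label{eq:kernelbound}
|K_\ell(z-y)|\le C(1+\ell^{-2}),\qquad y\in\Ob,\quad z\in\Omega_{a\min\{1,\ell\}}.
\end{equation}

\subsection{Inverse Estimates at Finite Precision}

The following estimate is a standard consequence of Markov's inequality. We use that inequality in the form of \cite{wilhelmsen}: on a convex body $\Gamma$ of minimal width $w$, a real polynomial $p$ of degree at most $n$ satisfies $\max_\Gamma|\nabla p|\le4n^2w^{-1}\max_\Gamma|p|$.

\begin{proposition}\label{prop:inverse}
There is $c_0>0$, depending only on $\Omega$, with the following property. Let $e$ be holomorphic on $\Omega_\rho$ with $|e|\le A$, where $0<\rho\le1$. Put $h:=c_0\rho/L^2$.
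\begin{enumerate}
\item[(a)] For every multi-index $\alpha$, $\sup_{\Omega_h}|\partial^\alpha e|\le C_\alpha h^{-|\alpha|}(\|e\|_\infty+\eps A)$, where $C_\alpha$ depends only on $\alpha$ and $\Omega$.
\item[(b)] If $\|e\|_\infty>\eps A$ and $x_0$ maximizes $|e|$ on $\Ob$, then $|e(x)|\ge\frac12\|e\|_\infty$ for $|x-x_0|\le h$.
\item[(c)] We have $\|e\|_\infty\le Ch^{-d/2}\|e\|_{L^2(\Omega)}+\eps A$. If a finite set $X\subset\Ob$ has fill distance at most $h$, then $\|e\|_\infty\le2\max_X|e|+\eps A$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n=\lceil\log_2(1/\eps)\rceil$ and $x\in\Ob$. Let $p$ be the Taylor polynomial of $e$ of degree $n$ at $x$. Cauchy's estimates on complex lines give $|e-p|\le2^{-n}A\le\eps A$ for $|z-x|\le\rho/2$.

The point $x$ is the vertex of a truncated cone $\Gamma\subset\Ob$ of fixed aperture and radius $c\rho\le\rho/2$. Iterating Markov's inequality on $\Gamma$ gives
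$|\partial^\alpha p(x)|\le(Cn^2/\rho)^{|\alpha|}(\|e\|_\infty+\eps A)$. Hence
\[
|p(z)|\le\exp(Cn^2|z-x|/\rho)\,(\|e\|_\infty+\eps A).
\]
It follows that $|e|\le C(\|e\|_\infty+\eps A)$ on $\Omega_{\rho/(2n^2)}$. Cauchy's estimates then give
\[
|\partial^\alpha e|\le C_\alpha(n^2/\rho)^{|\alpha|}(\|e\|_\infty+\eps A)\qquad\text{on }\Omega_{\rho/(4n^2)}.
\]
For small $c_0$ this proves (a), and the case $|\alpha|=1$ proves (b). The ball in (b) meets $X$ and intersects $\Omega$ in volume at least $ch^d$, which proves (c).
\end{proof}

Suppose $u$ is holomorphic with $|u|\le A$ on $\Omega_\rho$, and $v$ has size at most $S$. Apply (a) and (c) to $v-u$ with radius $\min\{\rho,a\}/S$. Using \eqref{eq:kernelbound} and $\|\beta\|_1\le\sqrt{S+1}\,\|\beta\|_2$, we obtain
\begin{equation}\label{eq:derivatives}
\|\partial^\alpha(v-u)\|_\infty\le(SL)^C\bigl(\Err(v;u)+\eps A\bigr),
\end{equation}
where $C$ depends only on $\alpha,\rho,\Omega,K$. In particular, under \eqref{eq:budget} the exponents below are unchanged if the error is measured in any fixed $C^m$ norm.

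\subsection{Approximation with One and Several Lengthscales}

The next proposition gains a factor $T$ in accuracy at the cost of a factor $T$ in the coefficients.

\begin{proposition}\label{prop:step}
There are $C_1,C_2\ge1$, depending only on $\Omega$ and $K$, with the following property. Let $u$ be holomorphic on $\Omega_\rho$, where $0<\rho\le1$, real on $\Omega$, and bounded by $A$. Let $0<\ell\le1$, and let the centers have fill distance at most $c_0a\ell/L^2$ in $\Ob$. Set
\[
W:=C_1L/\rho,\qquad \Lambda:=C_2(W/\ell)^{d+2}\bigl(1+1/k(\ell W)\bigr).
\]
For every $1\le T\le\eps^{-1/2}$, there is an expansion with these centers and lengthscale $\ell$ such that
\[
\|v-u\|_\infty\le\Lambda A/T,\qquad \|\beta\|_1\le\Lambda AT .
\]
If $K(0)=\int k(|\xi|)d\xi$, one may take $\beta_0=0$.
\end{proposition}

\begin{proof}
Let $n=d+\lceil\log_2(1/\eps)\rceil$. By \cite[Theorem~1.4.2]{hormander}, there is a smooth cutoff $0\le\chi\le1$, equal to one on $\Ob$ and supported within distance $\rho/2$ of it, with $|\partial^\alpha\chi|\le(Cn/\rho)^{|\alpha|}$ for $|\alpha|\le n$. Cauchy's estimates and Leibniz's rule give $|\partial_i^n(\chi u)|\le A(Cn/\rho)^n$. For large $C_1$, therefore,
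\[
|\widehat{\chi u}(\xi)|\le CA\bigl(W/(2|\xi|)\bigr)^n,\qquad \|\widehat{\chi u}\|_{L^2}\le CA.
\]
Let $\nu$ be a signed measure on $\Ob$ of total variation at most one. Splitting Parseval's formula at $|\xi|=W$ gives
\begin{equation}\label{eq:pairing}
\Bigl|\int u\,d\nu\Bigr|\le CA\Bigl(\frac1\kappa\int|\widehat\nu|^2k_\ell\,d\xi\Bigr)^{1/2}+CAW^d\eps,\qquad \kappa:=\ell^dk(\ell W).
\end{equation}

Let $\mathcal C$ be the convex set of expansions with $\sum_{j\ge1}|\beta_j|\le AT$ and arbitrary $\beta_0$. By Hahn--Banach duality in $C(\Ob)$, there is a measure $\nu$ as above, with total mass zero, such that
\[
\dist(u,\mathcal C)=\int u\,d\nu-AT\tau,\qquad \tau:=\max_j|(K_\ell*\nu)(c_j)|.
\]
Because $\nu$ has mass zero, Assumption~\ref{ass:kernel} and Fubini's theorem give the equality in
\begin{equation}\label{eq:dualenergy}
\int|\widehat\nu|^2k_\ell\,d\xi=\int K_\ell*\nu\,d\nu\le\|K_\ell*\nu\|_\infty\le2s,\qquad s:=\tau+C\ell^{-2}\eps .
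\end{equation}
The last inequality follows from Proposition~\ref{prop:inverse}(c) and \eqref{eq:kernelbound}. Combining \eqref{eq:pairing} and \eqref{eq:dualenergy}, and maximizing over $s\ge0$, we find
\begin{align*}
\dist(u,\mathcal C)&\le CA\sqrt{s/\kappa}-ATs+CA\eps(T\ell^{-2}+W^d)\\
&\le\frac{CA}{T\kappa}+CA\eps(T\ell^{-2}+W^d).
\end{align*}
This is at most $\Lambda A/T$ because $\eps\le T^{-2}$. Take a nearest point $v\in\mathcal C$. Since $0\in\mathcal C$, we have $\|v\|_\infty\le2A$, so \eqref{eq:kernelbound} gives $|\beta_0|\le C\ell^{-2}AT$.

If $K(0)=\int k(|\xi|)d\xi$, the equality in \eqref{eq:dualenergy} holds for measures of any mass. The same proof then works with $\beta_0=0$.
\end{proof}

The remainder $u-v$ is small on a thinner complex neighborhood. We can therefore approximate it with a smaller lengthscale, using a larger factor $T$ within the same coefficient budget.

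\begin{theorem}\label{thm:upper}
For every analytic $u$ and every integer $J\ge1$, there is $C>0$ such that
\[
E_J(u;\eps,S)\le L^C\eps^{1-2^{-J}}\qquad\text{whenever }S\ge L^C.
\]
If $u\ne0$, then $E_\infty(u;\eps)=\eps^{1+o(1)}$.
\end{theorem}

\begin{proof}
Put $b:=\eps^{-2^{-J}}$ and $u_0:=u$. We construct remainders $u_i$ with
\begin{equation}\label{eq:induction}
|u_i|\le L^Cb^{1-2^i}\quad\text{on }\Omega_{\rho_i},\qquad L^{-C}\le\rho_i\le1,
\end{equation}
where $C$ may depend on $i$. This holds for $i=0$.

Given \eqref{eq:induction} for some $i<J$, apply Proposition~\ref{prop:step} to $u_i$ with lengthscale $\ell=\rho_i/(C_1L)$ and $T=b^{2^i}\le\eps^{-1/2}$. At most $L^C$ centers are needed, and $\Lambda\le L^C$. The resulting expansion $v_i$ has coefficient norm at most $L^Cb$. The remainder $u_{i+1}:=u_i-v_i$ satisfies
\[
\|u_{i+1}\|_\infty\le L^Cb^{1-2^{i+1}},\qquad \sup_{\Omega_{a\ell}}|u_{i+1}|\le L^Cb.
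\]
Since $\eps b=b^{1-2^J}\le b^{1-2^{i+1}}$, Proposition~\ref{prop:inverse}(a) gives \eqref{eq:induction} for $i+1$.

The sum $v_0+\dots+v_{J-1}$ has size at most $L^C$, error at most $L^C\eps b$, and coefficient norm at most $L^Cb$. This proves the first claim. Since $J$ is arbitrary, it also gives $E_\infty(u;\eps)\le\eps^{1-o(1)}$. Conversely, \eqref{eq:kernelbound} gives $\|u\|_{L^2}\le CS^3\eps^{-1}\Err(v;u)$ for every expansion of size at most $S$.
\end{proof}

\section{Lower Bounds for a Shared Lengthscale}\label{sec:lower}

Theorem~\ref{thm:upper} attains half of the digits with one lengthscale. We now show when this is the limit, starting from a case with explicit constants.

\subsection{A Kernel-Independent Residual Inequality}\label{sec:universal}

Assumption~\ref{ass:kernel} is not used in this subsection. Recall that $K$ is conditionally positive definite of order at most one if $\sum_{i,j}\beta_i\beta_jK(c_i-c_j)\ge0$ whenever $\sum_j\beta_j=0$.

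\begin{theorem}\label{thm:universal}
Let $K\in C^2(\R^d)$ be real, even, and conditionally positive definite of order at most one. Every $v=\sum_{j=1}^M\beta_jK(\cdot-c_j)$ satisfies
\begin{equation}\label{eq:universal}
\sup_{x\in\R^d}\|\nabla^2v(x)\|_2^2\le|\Delta K(0)|\,\|\beta\|_1\max_j|\Delta v(c_j)| .
\end{equation}
Let $g\in C(\partial\Omega)$ have uniform distance $\gamma$ from the affine functions. If $|v-g|\le\gamma/2$ on $\partial\Omega$, then
\begin{equation}\label{eq:laplace}
\max_j|\Delta v(c_j)|+\eps|\Delta K(0)|\,\|\beta\|_1\ge\frac{2\gamma}{(\operatorname{diam}\Omega)^2}\sqrt\eps .
\end{equation}
\end{theorem}

\begin{proof}
Let $y$ be a unit vector. The kernel $2K(x)-K(x+ty)-K(x-ty)$ is positive semidefinite, because the measure $\sum_j\beta_j(\delta_{c_j+ty}-\delta_{c_j})$ has mass zero. Dividing by $t^2$ and letting $t\to0$ shows that $-\partial_y^2K$ is positive semidefinite. The Cauchy--Schwarz inequality for this kernel gives
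\[
|\partial_y^2v(x)|^2\le-\partial_y^2K(0)\,I_y,\qquad I_y:=-\sum_j\beta_j\partial_y^2v(c_j)\ge0.
\]
Complete $y$ to an orthonormal basis and add the nonnegative contributions of the other directions. This gives $-\partial_y^2K(0)\le|\Delta K(0)|$ and $I_y\le-\sum_j\beta_j\Delta v(c_j)$, which proves \eqref{eq:universal}.

If $|v-g|\le\gamma/2$ on $\partial\Omega$, Taylor's formula gives $\sup\|\nabla^2v\|_2\ge\gamma/(\operatorname{diam}\Omega)^2$. The arithmetic--geometric mean inequality then yields \eqref{eq:laplace}.
\end{proof}

The largest entry of the matrix $(\Delta K(c_i-c_j))$ has modulus $|\Delta K(0)|$. The left side of \eqref{eq:laplace} is therefore the worst residual at the centers when each entry is perturbed by at most $\eps$ times this modulus. If the centers lie in $\Ob$, these are points where Laplace's equation should hold. The right side depends only on $\eps$ and the boundary-value problem. Thus the bound also survives learning the kernel within this class.

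\subsection{Solutions of Constant-Coefficient Equations}

We return to Assumption~\ref{ass:kernel}. For a real polynomial $P$ of degree $m\ge1$, set
\[
Q:=-\Delta\,P(-\partial)P(\partial).
\]
Its symbol $|\xi|^2|P(i\xi)|^2$ is nonnegative but may vanish on a hypersurface. To extend \eqref{eq:universal}, we show that the spectrum of an expansion cannot concentrate there. The argument is a weighted form of the division of entire functions by polynomials, familiar from the work of Ehrenpreis and Malgrange; see \cite[Section~7.3]{hormander}.

\begin{proposition}\label{prop:division}
Let $v$ have one lengthscale $\ell\ge1/S$, and put $B:=\|\beta\|_1$. For $|\alpha|=m+1$,
\[
\sup_{\R^d}|\partial^\alpha v|^2\le(SL)^C\bigl(B\|Qv\|_\infty+\eps^2B^2\bigr),
\]
where $C$ depends only on $P,\Omega,K$.
\end{proposition}

\begin{proof}
Set $F(\xi):=\sum_{j\ge1}\beta_je^{-i\xi\cdot c_j}$ and $\sigma(\xi):=|\xi|^2k_\ell(\xi)$. Then $\int\sigma=C\ell^{-2}$, and
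\begin{equation}\label{eq:fourier}
\partial^\gamma v(x)=\int(i\xi)^\gamma e^{i\xi\cdot x}F(\xi)k_\ell(\xi)\,d\xi,\qquad|\gamma|\ge2.
\end{equation}
Since the coefficients are real and the centers lie in $\Ob$,
\begin{equation}\label{eq:energy}
I:=\int|P(i\xi)F(\xi)|^2\sigma(\xi)\,d\xi=\sum_{j\ge1}\beta_j(Qv)(c_j)\le B\|Qv\|_\infty .
\end{equation}

We first remove the polynomial factor locally. Let $\Pi$ be a polynomial of exact degree $q$. Let $U\subset\R^d$ be a closed ball with center $\xi_0$ and radius $t\le4$. We claim that, uniformly in $\xi_0$,
\begin{equation}\label{eq:local}
\max_U|F|^2\le C(L^2/t)^{2q+d}\int_U|\Pi F|^2+C\eps^2B^2 .
\end{equation}
Indeed, $|F(\xi_0+tz)|\le CB$ for $|\operatorname{Im}z|\le1$. Apply Proposition~\ref{prop:inverse}(b) to this function of $z$ on the unit ball. Either $\max_U|F|\le C\eps B$, or $|F|\ge\frac12\max_U|F|$ on a ball $U'\subset U$ of radius $s=ct/L^2$. Translation does not change the leading homogeneous part of $\Pi$. Rescaling and equivalence of norms on polynomials therefore give $\int_{U'}|\Pi|^2\ge cs^{2q+d}$. This proves \eqref{eq:local}.

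Put $r:=\min\{1,1/\ell\}$, so that $1/S\le\ell r\le1$. For $|\xi|\ge4r$, let $U_\xi$ be the closed ball of radius $r$ centered at $\xi-r\xi/|\xi|$. It contains $\xi$. Every $\eta\in U_\xi$ satisfies $|\eta-\xi|\le2r$ and $|\xi|/2\le|\eta|\le|\xi|$. Since $k$ is nonincreasing, $\sigma(\xi)\le4\sigma(\eta)$. Apply \eqref{eq:local} on $U_\xi$ with $\Pi(\eta)=P(i\eta)$, multiply by $\sigma(\xi)$, and integrate in $\xi$. Fubini's theorem gives
\[
\int_{|\xi|\ge4r}|F|^2\sigma\le L^Cr^{-2m}I+C\ell^{-2}\eps^2B^2 .
\]
On the ball $|\eta|\le4r$ we have $k_\ell(\eta)\ge\ell^dk(4)$. Apply \eqref{eq:local} on this ball with $\Pi(\eta)=\eta_1P(i\eta)$, and multiply by $\int\sigma$. This gives
\[
\int_{|\xi|\le4r}|F|^2\sigma\le L^Cr^{-2m}(\ell r)^{-d-2}I+C\ell^{-2}\eps^2B^2 .
\]
Finally, \eqref{eq:fourier} and the Cauchy--Schwarz inequality yield
\[
|\partial^\alpha v(x)|^2\le\Bigl(\int|\xi|^{2m-2}\sigma\Bigr)\Bigl(\int|F|^2\sigma\Bigr)=C\ell^{-2m}\int|F|^2\sigma .
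\]
Insert the two preceding estimates, and use $(\ell r)^{-1}\le S$, $\ell^{-1}\le S$ and \eqref{eq:energy}.
\end{proof}

We record the consequence for a finite-dimensional space of targets, since that form is needed again in Section~\ref{sec:generic}.

\begin{corollary}\label{cor:space}
Let $\mathcal U$ be a finite-dimensional space of analytic functions annihilated by $Q$. There is $C>0$ such that, for all $u\in\mathcal U$ and all expansions $v$ with one lengthscale and size at most $S$,
\[
\max_{|\alpha|=m+1}\|\partial^\alpha u\|_\infty\le(SL)^C\eps^{-1/2}\Err(v;u).
\]
\end{corollary}

\begin{proof}
Write $E=\Err(v;u)$, so that $B\le\sqrt{S+1}\,E/\eps$. Choose $\rho$ such that all elements of $\mathcal U$ are bounded and holomorphic on $\Omega_\rho$. Equivalence of norms on $\mathcal U$ and \eqref{eq:kernelbound} give
\[
\sup_{\Omega_\rho}|u|\le C\|u\|_{L^2}\le CS^3E/\eps .
\]
Hence \eqref{eq:derivatives} bounds all derivatives of $v-u$ of order at most $2m+2$ by $(SL)^CE$. In particular, $\|Qv\|_\infty=\|Q(v-u)\|_\infty\le(SL)^CE$. Proposition~\ref{prop:division} now gives $\|\partial^\alpha v\|_\infty^2\le(SL)^CE^2/\eps$. The triangle inequality completes the proof.
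\end{proof}

\begin{theorem}\label{thm:lower}
Let $u$ be analytic and not affine. Suppose that $P(\partial)u=0$ in $\Omega$ for some nonzero real polynomial $P$. There is $C>0$ such that, for all $\eps$ and $S$,
\begin{equation}\label{eq:lower}
E_1(u;\eps,S)\ge(SL)^{-C}\sqrt\eps .
\end{equation}
Consequently, $E_1(u;\eps)=\eps^{1/2+o(1)}$. Moreover, there is $C'>0$ such that every expansion with one lengthscale, size at most $S$ and $\|\beta\|_2\le R$, where $R\ge3$, satisfies
\begin{equation}\label{eq:product}
\|v-u\|_{L^2(\Omega)}\ge R^{-1}(S\log R)^{-C'} .
\end{equation}
\end{theorem}

\begin{proof}
Since $u\ne0$, the degree $m$ of $P$ is at least one. If $u$ is not a polynomial, some derivative of order $m+1$ is nonzero, and Corollary~\ref{cor:space} gives \eqref{eq:lower}. If $u$ is a polynomial of degree $p\ge2$, replace $P(\partial)$ by $\partial_1^{p-1}$. The corresponding $Q$ is homogeneous of order $2p>p$, so $Qu=0$. Some derivative of order $m+1=p$ is nonzero, and the corollary applies again. Theorem~\ref{thm:upper} supplies the matching upper bound.

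For \eqref{eq:product}, put $Y:=S\log R\ge2$ and choose $\sqrt\eps=R^{-1}Y^{-q}$ with $q\ge1$. Then $SL\le4qY^2$. For a sufficiently large constant $q$, we have $(SL)^{-C}\ge2Y^{-q}$, so the right side of \eqref{eq:lower} is at least $2\eps R$. Thus $\|v-u\|_{L^2}\ge\eps R=R^{-1}Y^{-2q}$.
\end{proof}

Inequality \eqref{eq:product} is an uncertainty relation for one fixed solution. Up to the displayed factor, each additional correct digit requires coefficients that are ten times larger. It holds uniformly over the centers and over $\ell\in[1/S,\infty)$, including arbitrarily flat kernels.

\subsection{Generic Analytic Solutions}\label{sec:generic}

A solution of a nonlinear PDE need not satisfy any constant-coefficient equation. However, the difference of two expansions with the same lengthscale is again such an expansion. We use this observation to treat generic solutions, following the finite-dimensional probe method of \cite{hsy}.

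\begin{theorem}\label{thm:generic}
Let $u_0$ be analytic. For $n\ge n_0\ge1$, let $p_n$ be a real polynomial of exact degree $n$, and suppose that $\sum_n\sup_{\Omega_1}|p_n|<\infty$. Let the variables $t_n$ be independent and uniform on $[-1,1]$. Then, almost surely,
\[
u:=u_0+\sum_{n\ge n_0}t_np_n\qquad\text{satisfies}\qquad E_1(u;\eps)=\eps^{1/2+o(1)} .
\]
\end{theorem}

\begin{proof}
Every realization is analytic, so Theorem~\ref{thm:upper} gives the upper bound.

Fix $\delta>0$ and an integer $m\ge n_0$ with $(m+1)\delta>2$. Condition on all variables except $t=(t_{m+1},\dots,t_{2m+1})$, and write $u=u_t$. Take $P(\partial)=\partial_1^m$ and $\mathcal U=\operatorname{span}\{p_{m+1},\dots,p_{2m+1}\}$. The operator $Q$ is homogeneous of order $2m+2$, so it annihilates $\mathcal U$. Every nonzero element of $\mathcal U$ has degree at least $m+1$. Hence the left side in Corollary~\ref{cor:space} is a norm on $\mathcal U$.

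With $S=S(\eps)$, consider
\[
Z_\eps:=\{t\in[-1,1]^{m+1}:E_1(u_t;\eps)<\eps^{1/2+\delta}\}.
\]
This set is measurable because $E_1$ is Lipschitz in $u\in L^2$. For each $t\in Z_\eps$, choose an expansion that witnesses the inequality. Round its inverse lengthscale up to the grid $\{jS/N:1\le j\le N\}$, where $N=\lceil S/\eps\rceil$. Since $|\nabla K(x)|\le C|x|$, each basis function changes by at most $CS\eps$ on $\Omega$. The rounded expansion $v_t$ therefore satisfies $\Err(v_t;u_t)\le CS^2\eps^{1/2+\delta}$.

Suppose $v_t$ and $v_{t'}$ have the same rounded lengthscale. Their difference has size at most $2S$, and $u_t-u_{t'}\in\mathcal U$. Corollary~\ref{cor:space} gives $|t-t'|\le(SL)^C\eps^\delta$. Thus $Z_\eps$ is covered by $N$ sets of this diameter, and
\[
|Z_\eps|\le N\bigl((SL)^C\eps^\delta\bigr)^{m+1}\le\eps^{(m+1)\delta-1-o(1)} .
\]
These bounds are summable along $\eps_i=2^{-i}$. By the Borel--Cantelli lemma and Fubini's theorem, almost surely $E_1(u;\eps_i)\ge\eps_i^{1/2+\delta}$ for all large $i$. For $\eps_i\le\eps\le\eps_{i-1}$, monotonicity gives $E_1(u;\eps)\ge E_1(u;\eps_i)$. Letting $\delta\to0$ along a sequence completes the proof.
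\end{proof}

The polynomials $p_n$ may be arbitrarily small, and the design is chosen after the perturbation is known. For Poisson's equation with $d\ge2$, harmonic $p_n$ perturb only the boundary data. On the unit square, multiples of $x_1^{n-3}(1-x_1)x_2(1-x_2)$ with $n\ge4$ preserve the Dirichlet data and perturb only the forcing.

\begin{remark}\label{rem:exceptions}
The lower bound on $E_1$ cannot hold for every analytic solution. If $u=K(\cdot-c_1)$ with $c_1\in\Ob$, then $E_1(u;\eps,S)\le\eps$. Some dependence on $S$ is also necessary. Repeating each center $q$ times divides the Euclidean norm of the kernel coefficients by $\sqrt q$ without changing $v$.
\end{remark}

\section{Lengthscale Selection and End-to-End Error Control}\label{sec:selection}

Sections~\ref{sec:upper} and~\ref{sec:lower} identify the best accuracy. We next locate the Gaussian lengthscales that attain it, and then show that bilevel selection attains it.

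\subsection{The Critical Gaussian Lengthscale}

Let $K(x)=e^{-|x|^2}$, and prescribe a lengthscale $\ell=\ell(\eps)$. Denote by $E^\ell(u;\eps)$ the infimum of $\Err(v;u)$ over expansions with this lengthscale, $\beta_0=0$ and $M\le S(\eps)$. The following result needs no genericity hypothesis.

\begin{theorem}\label{thm:gauss}
Let $u\ne0$ be analytic.
\begin{enumerate}
\item[(a)] If $\ell\sqrt L\to0$ and $\ell\ge L^{-q}$ for a fixed $q$, then $E^\ell(u;\eps)=\eps^{1/2+o(1)}$.
\item[(b)] If $\ell\sqrt L\to\infty$ and $E^\ell(u;\eps)\le\eps^\theta$ for some $\theta>0$ and all small $\eps$, then $u$ is the restriction of an entire function.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $k(t)=ce^{-t^2/4}$, so Proposition~\ref{prop:step} has $\Lambda\le L^Ce^{C\ell^2L^2}=\eps^{-o(1)}$. Taking $T=\eps^{-1/2}$ gives the upper bound.

Suppose the lower bound fails. Then there are $\delta\in(0,1/2)$ and expansions with $\Err(v;u)\le\eps^{1/2+\delta}$ along a sequence $\eps\to0$. Write $v=G*\mu$, where
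\[
G(x):=(\pi\ell^2)^{-d/2}e^{-|x|^2/\ell^2},\qquad \mu:=(\pi\ell^2)^{d/2}\sum_j\beta_j\delta_{c_j}.
\]
The total variation of $\mu$ is at most $\eps^{-1/2+\delta-o(1)}$. By \eqref{eq:derivatives}, every fixed derivative of $v-u$ is at most $\eps^{1/2+\delta-o(1)}$ on $\Ob$. Since $0<\widehat G\le1$, every multi-index $\gamma$ satisfies
\begin{equation}\label{eq:gaussenergy}
\|\partial^\gamma v\|_{L^2(\R^d)}^2\le\frac1{(2\pi)^d}\int|\xi^\gamma\widehat\mu|^2\widehat G
=\Bigl|\int\partial^{2\gamma}v\,d\mu\Bigr|=\Bigl|\int\partial^{2\gamma}u\,d\mu\Bigr|+o(1).
\end{equation}

Fix $r>0$ such that $w:=\partial^{2\gamma}u$ is bounded and holomorphic on $\Omega_{2r}$. For real $x$, define
\[
U(x):=\int_{|y|<r}w(x+iy)G(y)\,dy\quad\text{if }\dist(x,\Omega)<r,\qquad U(x):=0\quad\text{otherwise}.
\]
Then $\|U\|_{L^2(\R^d)}\le C_\gamma$. For $x\in\Ob$, the value $(G*U)(x)$ is the integral of $w(x+y'+iy)G(y')G(y)$ over a set containing the ball $|y'|^2+|y|^2<r^2$. The density $G(y')G(y)$ is radial on $\mathbb C^d$ and has mass $O(e^{-c/\ell^2})$ outside this ball. The mean value property therefore gives $w=G*U+O(e^{-c/\ell^2})$ on $\Ob$. Since $\ell^{-2}/L\to\infty$,
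\[
\Bigl|\int w\,d\mu\Bigr|=\Bigl|\int_{\R^d}Uv\Bigr|+o(1)\le C_\gamma\|v\|_{L^2(\R^d)}+o(1).
\]
Insert this in \eqref{eq:gaussenergy}. The case $\gamma=0$ bounds $v$ in $L^2(\R^d)$, and the other cases then bound it in every $H^N(\R^d)$.

On the other hand, $v\to u$ on $\Omega$. Also $|v(x)|\le\|\beta\|_1e^{-\dist(x,\Omega)^2/\ell^2}\to0$ locally uniformly outside $\Ob$. By weak compactness, the extension of $u$ by zero belongs to every $H^N(\R^d)$ and is therefore smooth. All derivatives of $u$ thus vanish on $\partial\Omega$. Analyticity forces $u=0$, a contradiction.

(b) We may assume $\theta\le1$. Let $\Omega\subset\{|x|\le D\}$, and fix $R\ge2D$. For small $\eps$, choose $v$ with $\Err(v;u)\le2\eps^\theta$. On the complex ball $|z|\le R$,
\[
|v(z)|\le\|\beta\|_1e^{R^2/\ell^2}\le\eps^{-3}.
\]
Its Taylor polynomial of degree $n$ at the origin has error at most $\eps^{-3}(D/R)^n$ on $\Omega$. Take $\eps=(D/R)^{n/4}$. The best $L^2(\Omega)$ polynomial approximation $q_n$ of degree at most $n$ then satisfies $\|u-q_n\|_{L^2}\le C(D/R)^{n\theta/4}$ for large $n$. Since $R$ is arbitrary, $\|q_n-q_{n-1}\|_{L^2}^{1/n}\to0$.

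On any fixed complex ball, a polynomial of degree at most $n$ is bounded by $C^n$ times its $L^2(\Omega)$ norm. This follows from its Legendre expansion on a cube inside $\Omega$. Hence $q_n$ converges locally uniformly on $\mathbb C^d$ to an entire extension of $u$.
\end{proof}

Part (b) covers lengthscales confined to a fixed compact interval, as in \cite[Section~4.2]{song}. For a solution that is not entire, no such interval secures a positive fraction of the digits as the precision increases.

\subsection{Validation-Based Selection for Semilinear Elliptic Problems}

We return to a general kernel satisfying Assumption~\ref{ass:kernel} and consider
\begin{equation}\label{eq:pde}
-\Delta u+\phi(u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
Fix the centers, a training set $\mathcal T=(\mathcal T_I,\mathcal T_B)$ and a validation set $\mathcal V=(\mathcal V_I,\mathcal V_B)$. The subscripts denote interior and boundary points. For $\mathcal X\in\{\mathcal T,\mathcal V\}$, define
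\[
\mathcal E(\beta,\ell;\mathcal X):=\frac1{|\mathcal X_I|}\sum_{\mathcal X_I}|-\Delta v+\phi(v)-f|^2+\frac1{|\mathcal X_B|}\sum_{\mathcal X_B}|v-g|^2+\eps^2\|\beta\|_2^2 .
\]
For a finite candidate set $\mathcal W$, the bilevel problem is
\begin{equation}\label{eq:bilevel}
\min_{\ell\in\mathcal W}\mathcal E(\beta^\star(\ell),\ell;\mathcal V)\qquad\text{subject to}\qquad
\beta^\star(\ell)\in\operatorname*{arg\,min}_\beta\mathcal E(\beta,\ell;\mathcal T).
\end{equation}
This is the idealized problem of \cite{song} with ridge parameter $\eps^2$, except that we keep the coefficient term at the upper level. There it models rounding in the validation residual. Lower-level minimizers exist by coercivity.

\begin{assumption}[Monotone equation and dense point sets]\label{ass:bilevel}
The function $\phi\in C^1(\R)$ is nondecreasing, and \eqref{eq:pde} has an analytic solution $u$. The centers, $\mathcal T_I$ and $\mathcal V_I$ have fill distance at most $L^{-13}$ in $\Ob$. The sets $\mathcal T_B$ and $\mathcal V_B$ have fill distance at most $L^{-13}$ in $\partial\Omega$. Each of these sets has at most $L^q$ points, for a fixed $q$. Finally, $L^{-2}\le\min\mathcal W\le L^{-3/2}$.
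\end{assumption}

The powers of $L$ are chosen for convenience and are not optimized.

\begin{theorem}\label{thm:bilevel}
Under Assumption~\ref{ass:bilevel}, for all sufficiently small $\eps$, every solution of \eqref{eq:bilevel} satisfies
\[
\|v-u\|_\infty+\eps\|\beta\|_2\le L^C\sqrt\eps .
\]
If $u$ also satisfies the hypotheses of Theorem~\ref{thm:lower}, the left side is at least $L^{-C}\sqrt\eps$.
\end{theorem}

\begin{proof}
For arbitrary $\beta$ and $\ell\in\mathcal W$, put $e=v-u$, $E=\|e\|_\infty$, and
\[
H:=E+\eps\|\beta\|_2+\eps,\qquad H_{\mathcal X}:=\mathcal E(\beta,\ell;\mathcal X)^{1/2}+\eps .
\]
We claim that
\begin{equation}\label{eq:equivalence}
H\le L^CH_{\mathcal X},\qquad\text{and}\qquad H_{\mathcal X}\le L^CH\quad\text{if }H\le1 .
\end{equation}
For small $\eps$, the function $e$ is holomorphic on $\Omega_{aL^{-2}}$ and bounded there by $A:=L^C(1+\|\beta\|_2)$. Proposition~\ref{prop:inverse} applies with $h=c_0aL^{-4}$. Part (a) and the local Lipschitz continuity of $\phi$ give the second inequality in \eqref{eq:equivalence}.

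The first inequality is immediate if $E\le\eps A$. Otherwise, part (a) gives $|\nabla e|+|\nabla\Delta e|\le CL^{12}E$ on $\Omega_h$. Moving a point of $\Ob$ by at most $L^{-13}$ thus changes $e$ and $\Delta e$ by at most $CE/L$. Suppose $e(x_0)=E$; the case $e(x_0)=-E$ is symmetric. With $D=\operatorname{diam}\Omega$, let $x^*$ maximize
\[
e(x)+\frac{E}{2D^2}|x-x_0|^2
\]
over $\Ob$. Then $e(x^*)\ge E/2$.

If $x^*\in\partial\Omega$, a nearby point of $\mathcal X_B$ has residual at least $E/4$. If $x^*\in\Omega$, then $-\Delta e(x^*)\ge dE/D^2$. At a nearby point of $\mathcal X_I$, we then have $e\ge0$ and $-\Delta e\ge dE/(2D^2)$. By monotonicity, the residual $-\Delta e+\phi(v)-\phi(u)$ there is at least $dE/(2D^2)$. In both cases $E\le CL^{q/2}H_{\mathcal X}$, which proves \eqref{eq:equivalence}.

Let $\ell_*=\min\mathcal W$. For small $\eps$, we have $\ell_*W\le1$ in Proposition~\ref{prop:step}. Taking $T=\eps^{-1/2}$ gives an expansion at $\ell_*$ with $H\le L^C\sqrt\eps$, and hence with $H_{\mathcal T}\le L^C\sqrt\eps$. By lower-level optimality, the last bound also holds for $\beta^\star(\ell_*)$. Two applications of \eqref{eq:equivalence} give $H_{\mathcal V}\le L^C\sqrt\eps$ for this pair. Upper-level optimality transfers the bound to the selected pair, and \eqref{eq:equivalence} then bounds its value of $H$.

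The lower bound is \eqref{eq:lower} with $S=L^{\max\{q,2\}}$.
\end{proof}

Theorem~\ref{thm:bilevel} concerns solutions of \eqref{eq:bilevel}. It makes no claim about the convergence of an iterative bilevel algorithm.

\section{Applications}\label{sec:applications}

We apply the results to the two Kansa examples of \cite{song}. No new computations are reported.

\subsection{Nonlinear Elliptic Problem}

Example~A of \cite{song} is \eqref{eq:pde} on the unit square, with $\phi(u)=u^3$ and
\[
u(x,y)=\sin(\pi x)\sin(\pi y)+4\sin(4\pi x)\sin(4\pi y).
\]
This function is annihilated by $(\Delta+2\pi^2)(\Delta+32\pi^2)$. By Theorem~\ref{thm:lower}, the best total error with a shared lengthscale is $\eps^{1/2+o(1)}$ for every kernel in Assumption~\ref{ass:kernel}. Theorem~\ref{thm:bilevel} attains it. The analysis in \cite[Section~4.2]{song} imposes a bound $\|\beta\|_2\le R_\beta$, and \eqref{eq:product} gives the error floor that this bound creates.

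In double precision, $\sqrt\eps\approx10^{-8}$. The smallest relative error in the lengthscale comparison of \cite{song} is about $4\times10^{-7}$. Our constants are not explicit, so this comparison is only qualitative.

\subsection{Burgers Equation with Center-Dependent Lengthscales}

Example~C of \cite{song} uses the reference solution
\[
u(t,x)=\tfrac12-\tfrac12\tanh\bigl((x-t/2)/2\bigr)
\]
on a space--time rectangle. It is analytic, not entire, and annihilated by $\partial_t+\frac12\partial_x$. Its Gaussian approximation therefore has three regimes. A lengthscale that stays fixed as $\eps\to0$ secures no positive fraction of the digits. An optimally selected shared lengthscale recovers the fraction $1/2$. Optimally selected center-dependent lengthscales recover the fraction $1$. The last statement concerns free lengthscales $\ell_j$, and not the particular network used for them in \cite{song}.

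\section{Conclusions and Perspectives}\label{sec:conclusions}

We studied kernel expansions with centers in the closed domain and size $\eps^{-o(1)}$, in the total error \eqref{eq:total}. For generic analytic solutions and for an explicit class of solutions, the best shared lengthscale yields half of the working digits. No selection of centers, residual weights or regularization changes this exponent. Center-dependent lengthscales raise it to one. Three questions remain.
\begin{itemize}
\item The exponent $1-2^{-J}$ is proved sharp only for $J=1$. The optimal exponent for a fixed $J\ge2$ may be larger and may depend on the boundary.
\item We have not classified the solutions that exceed half precision with one lengthscale. For Gaussians, Theorem~\ref{thm:gauss} leaves the window $\ell\asymp L^{-1/2}$ open for an individual solution.
\item Our constructions use small lengthscales and large powers of $L$. It would be useful to find the smallest number of centers that exceeds half precision, and an efficient method for selecting their lengthscales.
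\end{itemize}

{\small
\begin{thebibliography}{99}
\bibitem{frames} B.~Adcock and D.~Huybrechs. Frames and numerical approximation. \emph{SIAM Rev.}, 61:443--473, 2019.
\bibitem{ahp} B.~Adcock, D.~Huybrechs, and C.~Piret. Stable and accurate least squares radial basis function approximations on bounded domains. arXiv:2211.12598, 2022.
\bibitem{flf} B.~Fornberg, E.~Larsson, and N.~Flyer. Stable computations with Gaussian radial basis functions. \emph{SIAM J. Sci. Comput.}, 33:869--892, 2011.
\bibitem{fz} B.~Fornberg and J.~Zuev. The Runge phenomenon and spatially variable shape parameters in RBF interpolation. \emph{Comput. Math. Appl.}, 54:379--398, 2007.
\bibitem{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
\bibitem{hsy} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27:217--238, 1992.
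\bibitem{johnson} M.~J. Johnson. A bound on the approximation order of surface splines. \emph{Constr. Approx.}, 14:429--438, 1998.
\bibitem{kansa} E.~J. Kansa. Multiquadrics---a scattered data approximation scheme with applications to computational fluid-dynamics II. \emph{Comput. Math. Appl.}, 19:147--161, 1990.
\bibitem{ksw} T.~Karvonen, G.~Santin, and T.~Wenzel. General superconvergence for kernel-based approximation. arXiv:2505.11435, 2025.
\bibitem{schaback95} R.~Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.}, 3:251--264, 1995.
\bibitem{schaback23} R.~Schaback. Small errors imply large evaluation instabilities. \emph{Adv. Comput. Math.}, 49, 2023.
\bibitem{smale} S.~Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1:17--41, 2003.
\bibitem{song} Y.~Song, S.~Zeng, J.~Zhang, and L.~Zhang. A validation-driven bilevel optimization method for mesh-free PDE solvers and its error analysis. arXiv:2611.27347, 2026.
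\bibitem{wenzel} T.~Wenzel. Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808, 2026.
\bibitem{ws} T.~Wenzel and G.~Santin. On the optimal shape parameter for kernel methods: sharp direct and inverse statements. arXiv:2601.14070, 2026.
\bibitem{wilhelmsen} D.~R. Wilhelmsen. A Markov inequality in several dimensions. \emph{J. Approx. Theory}, 11:216--220, 1974.
\end{thebibliography}
}
\end{document}
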